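\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,hmargin=38mm,vmargin=40mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand{\P}{\mathbb{P}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\rg}{\mathbb{G}}
\newcommand{\pmax}{p_{\textup{max}}}
\newcommand{\qcn}{\omega^{(\gamma)}}
\newcommand{\tqcn}{\omega^{(\gamma)}_n}
\DeclareMathOperator{\Bin}{Bin}

\title{Quasi-cliques in dense inhomogeneous random graphs\\
without the second moment method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $\gamma$-quasi-clique is a set of vertices with edge density at least
$\gamma$. Consider a dense inhomogeneous random graph on $n$ vertices whose
kernel is continuous and attains its maximum $\pmax$ on the diagonal. Bogerd
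(2020) proved that, for fixed $\pmax<\gamma\le1$, its largest
$\gamma$-quasi-clique has $(2+o(1))\log(n)/D(\gamma,\pmax)$ vertices with high
probability, where $D$ is the Kullback--Leibler divergence. That proof relies on
earlier second moment calculations for Erd\H{o}s--R\'enyi graphs. We give a
short proof that needs no result on random graphs and no analysis of
overlapping quasi-cliques. It compares the graph with one in which the vertices
of a quasi-clique can be chosen independently of each other.
\end{abstract}

\section{Introduction}

Fix $\gamma\in[0,1]$. A set $S$ of vertices of a simple graph $G$ is called a
\emph{$\gamma$-quasi-clique} if it spans at least $\gamma\binom{|S|}{2}$ edges,
and we write $\qcn(G)$ for the maximum size of such a set. The case $\gamma=1$
gives cliques and the clique number. Smaller values of $\gamma$ describe
groups that are well connected although some of their edges are missing.

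In an Erd\H{o}s--R\'enyi random graph with constant edge probability $p$, the
clique number is concentrated on two values, as shown by Matula \cite{Matula}
and by Bollob\'as and Erd\H{o}s \cite{BE}. Balister, Bollob\'as, Sahasrabudhe
and Veremyev \cite{BBSV} proved the same for $\qcn(G)$ when $p<\gamma<1$. The
first-order term can also be deduced, by taking complements, from the work of
Kang and McDiarmid \cite{KM} on induced subgraphs of small maximum degree. In
inhomogeneous random graphs, cliques were studied in \cite{BCH,DHM}. Bogerd
\cite{Bogerd} then found the first-order behavior of $\qcn(G)$ for continuous
kernels whose maximum lies on the diagonal and is less than $\gamma$. His proof
couples the graph with Erd\H{o}s--R\'enyi graphs from above and below, and then
quotes \cite{BBSV} and \cite{Matula}.

The hard part of these results is showing that a large quasi-clique exists.
The proofs above rest on estimates for the probability that two overlapping
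sets are both quasi-cliques, and an unusually dense intersection makes this
delicate. Balister et al.\ therefore count only ``flat'' quasi-cliques, which
have no overly dense subset. They show that flatness is typical, and then bound
the second moment in two ranges of the overlap. Kang and McDiarmid use Janson's
inequality, again with separate estimates for small and large overlaps.

Here we prove Bogerd's theorem without any such calculation. We place $k=2r+1$
groups of vertices around a circle. For each vertex and each of the next $r$
groups, we let a single coin decide all edges from that vertex to that group.
This cannot increase the probability that there is a quasi-clique with one
vertex in each group. In the new graph, however, it suffices to pick from each
group a vertex with enough heads among its own $r$ coins.

The comparison step, which we prove in full, is an instance of McDiarmid's
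coupling \cite{McDiarmid}. It is related to Hammersley's comparison of site and
bond percolation \cite{Hammersley}; see \cite{CMM} for a recent application to
Hamilton cycles. As in \cite{Bogerd}, where the idea is attributed to
\cite{BCH}, we look for the quasi-clique among vertices at which the kernel is
nearly maximal. Our upper bound is the usual union bound. What we contribute is
the circular assignment of edges to coins, which makes the comparison sharp to
first order. We do not know of an earlier use of it, even for cliques.

\section{Model and results}

A \emph{kernel} is a symmetric measurable function $\kappa:[0,1]^2\to(0,1)$,
which does not depend on $n$. To sample $G\sim\rg(n,\kappa)$, give the vertices
$1,\dots,n$ independent \emph{weights} $W_1,\dots,W_n$, uniform on $[0,1]$.
Given the weights, join each pair of distinct vertices $i,j$ independently with
probability $\kappa(W_i,W_j)$. For $0<p<\gamma\le1$, let
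\[
D(\gamma,p)\coloneqq\gamma\log\frac{\gamma}{p}
 +(1-\gamma)\log\frac{1-\gamma}{1-p},
\]
where the second term is zero if $\gamma=1$. This is the Kullback--Leibler
divergence between two Bernoulli distributions. It is positive, and continuous
in $p$. We prove the following form of \cite[Theorem~1]{Bogerd}.

\begin{theorem}\label{thm:main}
Suppose that the kernel $\kappa$ attains its maximum $\pmax$ at a point
$(c,c)$, with $c\in[0,1]$, and is continuous at that point. Fix
$\pmax<\gamma\le1$ and put
\[
\tqcn\coloneqq\frac{2\log(n)}{D(\gamma,\pmax)}.
\]
If $G\sim\rg(n,\kappa)$, then for every $\epsilon>0$,
\[
\P\Bigl((1-\epsilon)\tqcn\le\qcn(G)\le(1+\epsilon)\tqcn\Bigr)\to1
\qquad\text{as }n\to\infty.
\]
\end{theorem}

The statement in \cite{Bogerd} assumes continuity everywhere, although the
argument there also uses it only at $(c,c)$. The theorem covers
Erd\H{o}s--R\'enyi graphs, rank-1 kernels $\kappa(x,y)=\varphi(x)\varphi(y)$
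with continuous $\varphi:[0,1]\to(0,1)$, and stochastic block models whose
largest edge probability occurs within a block. Like \cite{Bogerd}, we obtain
the first-order term. We do not recover the finer two-point concentration
that \cite{BBSV,Matula} give for constant kernels.

Besides the law of large numbers, the proof uses only the textbook estimates
for the binomial tail $q_r(p)\coloneqq\P(\Bin(r,p)\ge\gamma r)$. For fixed
$0<p<\gamma\le1$, these are
\begin{alignat}{2}
q_r(p)&\le\e^{-rD(\gamma,p)} &\qquad&\text{for all }r\ge1,
 \label{eq:chernoff}\\
q_r(p)&\ge\e^{-rD(\gamma,p)-o(r)} &&\text{as }r\to\infty.
 \label{eq:stirling}
\end{alignat}
For $\gamma=1$, both follow from $q_r(p)=p^r$. For $\gamma<1$, the first is
Chernoff's bound, and the second is Stirling's formula applied to the single
term $\P(\Bin(r,p)=\lceil\gamma r\rceil)$. See, for example,
\cite[Lemma~4]{KM}, applied to the number of failures.

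The next lemma reduces the existence of a quasi-clique to one such tail. A
quasi-clique on $2r+1$ vertices requires a tail with only $r$ trials, and this
accounts for the factor $2$ in $\tqcn$.

\begin{lemma}\label{lem:circle}
Let $0<p<\gamma\le1$, let $r,m\ge1$ be integers, and put $k=2r+1$. Let $H$ be a
random graph on a fixed set of at least $km$ vertices, in which the edges are
present independently, each with probability at least $p$. Then
\[
\P\bigl(\qcn(H)<k\bigr)\le k\bigl(1-q_r(p)\bigr)^m.
\]
\end{lemma}

\begin{proof}
Take disjoint groups $V_1,\dots,V_k$ of $m$ vertices each, with indices read
modulo $k$. A \emph{transversal} is a set consisting of one vertex from each
group. Let $A$ be the event that some transversal is a $\gamma$-quasi-clique.
It suffices to bound the probability that $A$ fails.

Each vertex $u\in V_i$ is the center of $r$ \emph{stars}, namely the sets of
pairs
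\[
\{uv:v\in V_{i+s}\},\qquad s=1,\dots,r.
\]
Since $k=2r+1$, every pair of vertices from different groups lies in exactly
one star. A transversal contains exactly one pair of a star if it contains the
center, and no pair of that star otherwise.

To \emph{tie} a star, resample it using one fresh coin with heads probability
$p$: all its pairs become edges on heads, and none do on tails. We tie the
stars one at a time, so different stars are independent at every stage. We
claim that no step increases $\P(A)$.

Let $B$ be the next star to be tied, and condition on the states of all pairs
outside $B$. Adding edges cannot destroy $A$. So if $A$ holds when all pairs of
$B$ are absent, or fails when they are all present, then the state of $B$ is
irrelevant. In the remaining case, the conditional probability of $A$ after
tying is exactly $p$, and some transversal is a $\gamma$-quasi-clique when all
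pairs of $B$ are present, but not when all are absent. This transversal
contains exactly one pair of $B$, so $A$ holds whenever that one pair is an
edge. Before tying, this has probability at least $p$, which proves the claim.

Once all stars are tied, every vertex in the groups has $r$ coins of its own.
Call it \emph{good} if at least $\gamma r$ of them show heads. Vertices are
good independently, with probability $q_r(p)$. The number of edges in a
transversal equals the total number of heads of its vertices, so a transversal
of good vertices spans at least $k\gamma r=\gamma\binom k2$ edges. Thus $A$ can
fail in the tied graph only if some group has no good vertex, which has
probability at most $k(1-q_r(p))^m$. By the claim, the same bound holds for the
failure of $A$ in $H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $D=D(\gamma,\pmax)$. We may assume that $\epsilon<1$.

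\medskip\noindent\emph{Upper bound:}
Given the weights, the number of edges in a fixed set of $k$ vertices is
stochastically dominated by $\Bin(\binom k2,\pmax)$. For
$k>(1+\epsilon)\tqcn$, it follows from \eqref{eq:chernoff} that a
$\gamma$-quasi-clique of size $k$ exists with probability at most
\[
n^k\e^{-\binom k2D}=\bigl(n\e^{-(k-1)D/2}\bigr)^k
 \le\bigl(\e^{D/2}n^{-\epsilon}\bigr)^k.
\]
Summing this geometric series over $k$ gives
$\P\bigl(\qcn(G)>(1+\epsilon)\tqcn\bigr)\to0$.

\medskip\noindent\emph{Lower bound:}
Fix $p\in(0,\pmax)$ so close to $\pmax$ that
\[
a\coloneqq(1-\epsilon)\,D(\gamma,p)/D<1.
\]
By continuity at $(c,c)$, there is an interval $I\subseteq[0,1]$ of length
$\delta>0$ with $\kappa\ge p$ on $I\times I$. Let $S=\{i:W_i\in I\}$. The law
of large numbers gives $\P(|S|<\delta n/2)\to0$. Now set
\[
r=\Bigl\lceil\frac{(1-\epsilon)\log(n)}{D}\Bigr\rceil,\qquad
k=2r+1,\qquad
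m=\Bigl\lfloor\frac{\delta n}{2k}\Bigr\rfloor.
\]
Then $(1-\epsilon)\tqcn\le k=O(\log n)$ and $m=n^{1-o(1)}$, while
$q_r(p)\ge n^{-a-o(1)}$ by \eqref{eq:stirling}. Conditionally on any weights
for which $|S|\ge\delta n/2$, Lemma~\ref{lem:circle} applies to the subgraph
induced by $S$. Using $(1-q)^m\le\e^{-mq}$, we conclude that
\[
\P\bigl(\qcn(G)<(1-\epsilon)\tqcn\bigr)
 \le\P\bigl(|S|<\delta n/2\bigr)+k\exp\bigl(-n^{1-a-o(1)}\bigr)\to0.
 \qedhere
\]
\end{proof}

\end{document}
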